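# Multiparameter Sparse Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparse geodesic joins two $K$-sparse signals through $K$-sparse signals. It therefore interpolates sparse data indexed by one parameter without increasing the Lipschitz constant. In this paper we ask what sparse interpolation costs when there are $n$ parameters. We show that the Lipschitz constant need only grow by a factor $O(\sqrt n)$, however large the sparsity level and the signal length, and that this order is optimal when $K\ge n$. More generally, any Lipschitz family of signals over a space of doubling dimension $n$ can be made exactly $K$-sparse, losing a factor $O(\sqrt n)$ in both the Lipschitz constant and the pointwise best $K$-term error.

## 1. Introduction

Signals often come in families. An image varies with pose and lighting, and the solution of a differential equation varies with its coefficients. When only some members of a family are observed, we would like to fill in the rest so that nearby parameters receive nearby signals. Without constraints this costs nothing: a Lipschitz map from a subset of one Hilbert space into another extends to the whole space with the same constant (Kirszbraun 1934). If the observed signals are sparse, however, the interpolated ones need not be.

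Davenport and Baraniuk (2009) introduced the shortest path between two $K$-sparse signals that stays $K$-sparse, and used its length as a distance. With one parameter, these paths solve the sparse interpolation problem, since we can fill each gap in the data with a geodesic. With several parameters one might join geodesics by further geodesics. Unfortunately, a sparse geodesic depends on a matching between the coefficients of its endpoints, and it can jump when two magnitudes cross. Sparsifying an unconstrained interpolant also has drawbacks. Hard thresholding is discontinuous, a common feature of best nonlinear approximation (Kainen, Kůrková, and Vogt 2000). Soft thresholding at the $(K+1)$st largest magnitude, a familiar device in the theory of nonlinear widths (see Dũng 2000), is continuous, but it can stretch even a line segment by a factor of order $\sqrt K$. Typically $K$ is in the thousands and the number $n$ of parameters is small.

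General extension theorems do not give the right dependence on $n$. Lossless extension holds for nonpositively curved targets (Lang and Schroeder 1997), which covers only $K=1$. The method of Lee and Naor (2005) averages the data, and averaging destroys sparsity. For targets without averages, the closest result we know is that of Lang and Schlichenmaier (2005). It assumes that Lipschitz spheres in the target can be filled with some constant $\lambda$, and its explicit form contains the factor $\lambda^{n+1}(n+1)^{O(n)}$ (Basso 2023). Cohen et al. (2022) construct stable nonlinear approximations, but these are not required to be sparse in a prescribed basis.

In this paper, we show that the cost of sparse interpolation is of order exactly $\sqrt{\min(n,K)}$. The upper bound in terms of $K$ and the lower bound are elementary. Our contribution is the upper bound $C\sqrt n$, with $C$ independent of $K$ and of the signal length. To prove it, we rank the coefficients by perturbed magnitude and remove a fixed amount of energy from the bottom of the ranking. This is stable, and it produces a sparse signal unless a great deal of energy is nearly tied in rank. We then find a slowly varying perturbation that prevents such ties at all parameter values at once. Three ideas are borrowed: exponentially distributed shifts from graph decomposition (Miller, Peng, and Xu 2013), the use of the local lemma on nets (Gupta, Krauthgamer, and Lee 2003; Filtser 2019), and gluing across dyadic scales (Whitney 1934).

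## 2. Multiparameter Sparse Interpolation

### 2.1 Sparse signals and Lipschitz maps

Let $1\le K<N$, and let $\Sigma_K\subset\mathbb R^N$ be the set of vectors with at most $K$ nonzero entries. We write $\|\cdot\|$ for the Euclidean norm and $z_S$ for the restriction of $z$ to an index set $S$. The best $K$-term error $\sigma_K(z)$ is the distance from $z$ to $\Sigma_K$, which equals the norm of the $N-K$ entries of smallest magnitude. The geodesic distance $d_{\Sigma_K}(x,y)$ is the least length of a path from $x$ to $y$ in $\Sigma_K$.

**Definition 1.** *The* interpolation constant *$\Lambda(n,K,N)$ is the infimum of all $L$ such that every 1-Lipschitz map from a subset of $\mathbb R^n$ into $\Sigma_K$ has an $L$-Lipschitz extension $\mathbb R^n\to\Sigma_K$.*

Here distances are Euclidean. We first record two elementary facts, for which we claim no novelty. The first is the analogue of a bound for tree space (Amenta et al. 2007).

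**Proposition 1.** *For all $x,y\in\Sigma_K$,*
$$\|x-y\|\le d_{\Sigma_K}(x,y)\le\sqrt2\,\|x-y\|.$$
*Moreover, $\Lambda(n,K,N)\le\sqrt{K+1}$.*

*Proof.* The lower bound on $d_{\Sigma_K}$ is clear. Let $m_i$ be the median of $x_i$, $y_i$ and $0$. The segments from $x$ to $m$ and from $m$ to $y$ lie in $\Sigma_K$, and $\|x-m\|^2+\|m-y\|^2\le\|x-y\|^2$. This gives the upper bound.

Soft thresholding at the $(K+1)$st largest magnitude is a continuous, piecewise linear map $\mathbb R^N\to\Sigma_K$ that fixes $\Sigma_K$. Up to signs, permutations and zero padding, each linear piece has matrix $[\,I_K\ \ {-\mathbf 1}\,]$, whose norm is $\sqrt{K+1}$. Compose this map with Kirszbraun's extension. □

A map $\mathbb R^n\to\Sigma_K$ has the same Lipschitz constant for both distances, because it carries segments to paths in $\Sigma_K$. Hence using $d_{\Sigma_K}$ in Definition 1 gives a constant between $\Lambda/\sqrt2$ and $\Lambda$. We may therefore work with the Euclidean distance throughout.

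### 2.2 Parameter spaces

A metric space $(X,\rho)$ has *doubling dimension at most $n$* if every bounded subset can be covered by at most $2^n$ sets of at most half its diameter. This property passes to subsets. A volume argument shows that $\mathbb R^n$ has doubling dimension at most $4n$. By iterating the definition, a set of diameter at most $D$ contains at most $(2D/\varepsilon)^n$ points with pairwise distances greater than $\varepsilon$, for $0<\varepsilon\le D$.

We will use two published results.

**Covering theorem** (Filtser 2019, Theorem 2). *There is an absolute constant $C_0$ with the following property. Let $X$ be a finite metric space of doubling dimension at most $n$, where $n\ge2$, and let $\ell>0$. Then there is a family $\mathcal U$ of subsets of $X$ such that every ball of radius $\ell$ lies in some member, every member has diameter at most $C_0n\ell$, and every point lies in at most $C_0n\log n$ members.*

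**Local lemma** (Alon and Spencer 2016, Chapter 5). *Consider finitely many events, each of probability at most $P$ and each mutually independent of all but at most $D$ of the others. If $eP(D+1)\le1$, then with positive probability none occurs.*

### 2.3 A stable shrinkage rule

Fix a resolution $0<\varepsilon\le1$ and a budget $b>0$. Given a signal $z\in\mathbb R^N$ and a perturbation $\xi\in[0,4]^N$, define the *scores*
$$s_i=\log|z_i|-\xi_i,$$
with $s_i=-\infty$ if $z_i=0$. Let $c(u)=\min(1,\max(0,u))$. We measure the part of $z$ with score below $t$ in a sharp way and in a smooth way:
$$E(t)=\sum_{i:\,s_i\le t}z_i^2,\qquad \nu(t)=\Big(\sum_i z_i^2\,c\big(\tfrac{t-s_i}{\varepsilon}\big)^2\Big)^{1/2}.$$
The function $\nu$ is continuous, nondecreasing, and zero for very negative $t$. It satisfies
$$E(t-\varepsilon)\le\nu(t)^2\le E(t).\tag{1}$$

A tilde will mark quantities computed from a second pair $(\tilde z,\tilde\xi)$. The function $a\mapsto a\,c((t+\xi_i-\log a)/\varepsilon)$ has derivative in $[-1/\varepsilon,1]$, so
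$$|\tilde\nu(t)-\nu(t)|\le\|\tilde z-z\|/\varepsilon\qquad\text{if }\tilde\xi=\xi.\tag{2}$$
By monotonicity of $c$,
$$\nu(t-\eta)\le\tilde\nu(t)\le\nu(t+\eta)\qquad\text{if }\tilde z=z\text{ and }\|\tilde\xi-\xi\|_\infty\le\eta.\tag{3}$$

We now define the amount $r_i=r_i(z,\xi)$ to be removed from $|z_i|$:
$$\kappa(t)=c\big(2-\nu(t)/b\big),\qquad \Phi(s)=\int_0^1\kappa(s+\varepsilon u)\,2u\,du,\qquad r_i=|z_i|\,\Phi(s_i),$$
with $r_i=0$ if $z_i=0$. Thus low-scoring coefficients are removed entirely, and removal tapers off as the budget is spent. The averaging in $\Phi$ keeps the rule stable no matter how many scores coincide.

**Lemma 1.** *We have $\|r\|\le2b$ and*
$$\|\tilde r-r\|\le\frac5\varepsilon\|\tilde z-z\|+\frac{8b}\varepsilon\|\tilde\xi-\xi\|_\infty.$$

*Proof.* For $z_i\neq0$, let $\mu_i$ be the probability measure with distribution function $c((t-s_i)/\varepsilon)^2$, so that $\Phi(s_i)=\int\kappa\,d\mu_i$. The measure $\mu=\sum_iz_i^2\mu_i$ has distribution function $\nu^2$. Consequently,
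$$\mu\{t:\nu(t)\le a\}\le a^2\qquad\text{for all }a>0.\tag{4}$$
Since $\kappa$ vanishes where $\nu\ge2b$, this gives
$$\sum_iz_i^2\,\Phi(s_i)\le4b^2.\tag{5}$$
As $0\le\Phi\le1$, we obtain $\|r\|\le2b$.

Next, $\kappa$ is continuous and nonincreasing, and equals 1 near $-\infty$. Hence $\kappa(t)=\mathbb P(\tau>t)$ for a random variable $\tau\in(-\infty,\infty]$, and Fubini's theorem gives
$$\Phi(s)=\mathbb E\Big[c\big(\tfrac{\tau-s}\varepsilon\big)^2\Big].$$
By the triangle inequality in $L^2$, the function $\sqrt\Phi$ is $(1/\varepsilon)$-Lipschitz. In particular $\Phi$ is $(2/\varepsilon)$-Lipschitz, and it is also nonincreasing.

It suffices to vary $\xi$ and $z$ separately. Suppose first that $\tilde z=z$ and $\|\tilde\xi-\xi\|_\infty=\eta$. By (3),
$$\Phi(s_i+2\eta)\le\tilde\Phi(\tilde s_i)\le\Phi(s_i-2\eta).$$
Therefore
$$|\tilde r_i-r_i|\le\frac{2\eta}\varepsilon\,|z_i|\Big(\Phi(s_i)^{1/2}+\tilde\Phi(\tilde s_i)^{1/2}\Big),$$
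and (5), applied to both pairs, yields $\|\tilde r-r\|\le8b\eta/\varepsilon$.

Now suppose that $\tilde\xi=\xi$, and put $\Delta=\|\tilde z-z\|$. By subdividing the segment from $z$ to $\tilde z$, we may assume $\Delta\le\varepsilon b$. Write
$$\tilde r_i-r_i=\big[|\tilde z_i|\tilde\Phi(\tilde s_i)-|z_i|\tilde\Phi(s_i)\big]+|z_i|\big[\tilde\Phi(s_i)-\Phi(s_i)\big].$$
The function $a\mapsto a\tilde\Phi(\log a-\xi_i)$ has derivative in $[-2/\varepsilon,1]$. So the first terms form a vector of norm at most $2\Delta/\varepsilon$. By (2), we have $|\tilde\kappa-\kappa|\le\Delta/(\varepsilon b)$, and both functions vanish where $\nu>3b$. Jensen's inequality and (4) now give
$$\sum_iz_i^2\big[\tilde\Phi(s_i)-\Phi(s_i)\big]^2\le\int(\tilde\kappa-\kappa)^2\,d\mu\le9\Delta^2/\varepsilon^2.$$
Hence $\|\tilde r-r\|\le5\Delta/\varepsilon$. □

The next lemma shows that the rule fails to sparsify a nearly sparse signal only when $\nu$ rises abruptly.

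**Lemma 2.** *Suppose that $\sigma_K(z)\le1$ and that $r_i<|z_i|$ for more than $K$ indices. Then there is a $t\le\varepsilon$ with*
$$\nu(t)=b\qquad\text{and}\qquad\nu(t-\varepsilon)\le e^4.$$

*Proof.* Observe that $r_i=|z_i|$ whenever $z_i=0$ or $\nu(s_i+\varepsilon)\le b$. Let $J$ index the $N-K$ entries of smallest magnitude. Then $\|z_J\|\le1$, so $s_j\le0$ for $j\in J$. By hypothesis some $j\in J$ has $r_j<|z_j|$, and thus $\nu(\varepsilon)\ge\nu(s_j+\varepsilon)>b$. By continuity, $\nu(t)=b$ for some $t\le\varepsilon$.

Let $Q=\{i:s_i\le t-\varepsilon\}$. Every $i\in Q$ has $r_i=|z_i|$, so $|Q|<N-K=|J|$. Hence there is an injection from $Q\setminus J$ into $J\setminus Q$. If it sends $i$ to $j$, then $s_i<s_j$, which implies $|z_i|\le e^4|z_j|$. By (1),
$$\nu(t-\varepsilon)^2\le\|z_Q\|^2\le\|z_{Q\cap J}\|^2+e^8\|z_{J\setminus Q}\|^2\le e^8.\qquad\square$$

### 2.4 Breaking ties

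We now choose the perturbation. In this subsection $n\ge n_0$, where $n_0$ is an absolute constant large enough for the numerical inequalities below. We set
$$\varepsilon=n^{-1/2},\qquad W=e^{12},\qquad B=21W.$$
Let $X$ be a finite metric space of doubling dimension at most $n$, and let $g:X\to\mathbb R^N$ be 1-Lipschitz. Let $Y\subset X$ be a maximal set with pairwise distances greater than $\varepsilon$. Given $\xi:X\to[0,4]^N$, we write $E_p$ and $\nu_p$ for the functions computed from $(g(p),\xi(p))$.

**Lemma 3.** *There is a map $\xi:X\to[0,4]^N$ with $\|\xi(p)-\xi(q)\|_\infty\le\varepsilon\rho(p,q)$ such that, for all $p\in Y$ and $t\le1$,*
$$E_p(t-4\varepsilon)\le e^9\quad\Longrightarrow\quad E_p(t)\le Bn.\tag{6}$$

*Proof.* We proceed in five steps.

*Step 1: The construction.* Apply the covering theorem with $\ell=4/\varepsilon$. Each $U\in\mathcal U$ then has diameter at most $n^2$, and each point lies in at most $n^2$ members. Choose a point $p_U$ in each $U$, and order the indices by increasing $|g_i(p_U)|$. Let $S_U$ be the longest initial segment of this order with
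$$\|g(p_U)_{S_U}\|\le3n^2.$$
Let $\omega_{i,U}$ be independent exponential variables of rate $\lambda=n^{1/4}$, and define
$$\xi_i(p)=\max_{U\ni p}\Big\{\min(\omega_{i,U},1)+3\cdot\mathbf 1_{\{i\in S_U\}}-\big(4-\varepsilon\rho(p,X\setminus U)\big)_+\Big\},\tag{7}$$
where $\rho(p,\emptyset)=\infty$. The random term breaks ties. The bonus for $S_U$ will remove all dependence on $N$.

For each $p$, some member contains the ball of radius $4/\varepsilon$ about $p$, and for that member the last term of (7) vanishes. Hence $\xi_i(p)\in[0,4]$. For $U\not\ni p$ the expression in braces is at most zero, so the maximum could equally be taken over all of $\mathcal U$. It follows that $\xi_i$ is $\varepsilon$-Lipschitz.

*Step 2: Few thresholds matter.* Fix $p\in Y$, and write $z=g(p)$, $\xi=\xi(p)$ and $E=E_p$. If (6) fails at $p$, then rounding $t$ up shows that the event
$$\mathcal B_t=\{E(t-5\varepsilon)\le e^9\ \text{ and }\ E(t)>Bn\}$$
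occurs for some $t\in\varepsilon\mathbb Z$ with $t\le2$. Call such a grid value *feasible* if $\mathcal B_t$ is nonempty.

The nonrandom function $G(t)=\sum_{|z_i|\le e^t}z_i^2$ satisfies $G(t)\le E(t)\le G(t+4)$. If $t$ and $t'$ are feasible, then $G(t-5\varepsilon)\le e^9<G(t'+4)$, and so $t-t'<4+5\varepsilon$. There are therefore at most $4/\varepsilon+6\le n$ feasible values.

*Step 3: Little energy competes at a feasible threshold.* Fix a feasible $t$. Put $a=e^{t+1}\le e^3$ and $I=\{i:|z_i|\le a\}$. We claim that
$$\|z_I\|\le4n^2.\tag{8}$$
We will use the following inequality, valid for real $u,v$ and $\theta>0$:
$$|u|\,\mathbf 1_{\{|u|\le\theta\}}\le|v|\,\mathbf 1_{\{|v|\le2\theta\}}+|u-v|.\tag{9}$$

Choose $U\ni p$ for which the last term of (7) vanishes, and let $y=g(p_U)$. Then $\|y-z\|\le n^2$. Suppose that (8) fails. By (9), the entries of $y$ of magnitude at most $2a$ have norm greater than $3n^2$. Thus $S_U$ is a proper initial segment of these entries, and its maximality gives $\|y_{S_U}\|>3n^2-2a$. Now apply (9) on $S_U$, with the roles of $y$ and $z$ exchanged. The set $S'=\{i\in S_U:|z_i|\le4a\}$ satisfies
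$$\|z_{S'}\|>2n^2-2a>e^{9/2}.$$
Every $i\in S'$ has $\xi_i\ge3$, and hence
$$s_i\le\log(4a)-3=t-2+\log4<t-5\varepsilon.$$
So $E(t-5\varepsilon)>e^9$ for every outcome, contradicting feasibility. This proves (8).

An index outside $I$ and outside every $S_U$ with $U\ni p$ has $\xi_i\le1$ and $|z_i|>e^{t+1}$, so it always has $s_i>t$. The same is true of an index with $|z_i|>e^6$. Therefore only the indices in
$$\mathcal I=\Big\{i\in I\cup\bigcup_{U\ni p}S_U\ :\ 0<z_i^2\le W\Big\}$$
can contribute to $E(t)$. Since $\|z_{S_U}\|\le4n^2$ for each $U\ni p$,
$$\|z_{\mathcal I}\|^2\le16n^4(n^2+1)\le n^7.\tag{10}$$

*Step 4: A large tie is unlikely.* For $i\in\mathcal I$, put
$$\alpha_i=\mathbb P(s_i\le t-5\varepsilon),\qquad\beta_i=\mathbb P(t-5\varepsilon<s_i\le t).$$
Let $\hat\xi_i$ be given by (7) with $\omega_{i,U}$ in place of $\min(\omega_{i,U},1)$. Then $\xi_i\le\hat\xi_i$, with equality except on an event of probability at most $n^2e^{-\lambda}$.

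The variable $\hat\xi_i$ is the maximum of finitely many independent shifted exponentials $Z_1,Z_2,\dots$. Each satisfies $\mathbb P(Z_j\ge u-5\varepsilon)\le e^{5\varepsilon\lambda}\,\mathbb P(Z_j\ge u)$ for all real $u$. Hence
$$\begin{aligned}\mathbb P(\hat\xi_i\ge u-5\varepsilon)&=\sum_j\mathbb P(Z_j\ge u-5\varepsilon)\prod_{l<j}\mathbb P(Z_l<u-5\varepsilon)\\&\le e^{5\varepsilon\lambda}\sum_j\mathbb P(Z_j\ge u)\prod_{l<j}\mathbb P(Z_l<u)\\&=e^{5\varepsilon\lambda}\,\mathbb P(\hat\xi_i\ge u).\end{aligned}$$
Taking $u=\log|z_i|-t+5\varepsilon$ gives
$$\alpha_i+\beta_i\le e^{5\varepsilon\lambda}\big(\alpha_i+n^2e^{-\lambda}\big).$$
Set $H=n^{1/5}$. Since $\varepsilon\lambda=n^{-1/4}$, for $n\ge n_0$ we obtain
$$H\beta_i\le\tfrac12\alpha_i+n^{-7}.\tag{11}$$

Let $v_i=z_i^2/W\in(0,1]$, and consider the random variable
$$V=H^{(E(t)-E(t-5\varepsilon))/W}\;e^{-E(t-5\varepsilon)/W}.$$
The scores of different indices are independent. Also $H^v-1\le Hv$ and $1-e^{-v}\ge v/2$ for $v\in[0,1]$. By (10) and (11),
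$$\mathbb EV=\prod_{i\in\mathcal I}\Big(1+\beta_i(H^{v_i}-1)-\alpha_i(1-e^{-v_i})\Big)\le\exp\sum_{i\in\mathcal I}v_i\big(H\beta_i-\tfrac12\alpha_i\big)\le e.$$
On $\mathcal B_t$ we have $V\ge H^{20n}/e$. Markov's inequality gives $\mathbb P(\mathcal B_t)\le e^2n^{-4n}$.

*Step 5: All points at once.* For each $p\in Y$, the union of the events $\mathcal B_t$ over feasible $t$ has probability at most $e^2n^{1-4n}$. It is determined by the variables $\omega_{i,U}$ with $U\ni p$. It is therefore mutually independent of the corresponding events at all points farther than $n^2$ from $p$. At most $(4n^2/\varepsilon)^n\le n^{3n}$ points of $Y$ remain. Since $e^3n^{1-4n}(n^{3n}+1)\le1$, the local lemma provides an outcome for which (6) holds throughout $Y$. □

Combining the three lemmas, we can sparsify all signals in the family whose error is below a given level.

**Corollary 1.** *Let $b=\sqrt{Bn}+2$ and $L=5\sqrt n+8b$. For every $\delta>0$ there is an $L$-Lipschitz map $r:X\to[0,\infty)^N$ with $\|r(p)\|\le L\delta$ for all $p$, such that*
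$$\sigma_K(g(p))\le\delta\quad\Longrightarrow\quad\big|\{i:r_i(p)<|g_i(p)|\}\big|\le K.$$

*Proof.* Dividing $\rho$ and $g$ by $\delta$, we may assume $\delta=1$. Take $\xi$ from Lemma 3 and set $r(p)=r(g(p),\xi(p))$. Lemma 1 gives the norm and Lipschitz bounds.

Suppose that the implication fails at $p$. By Lemma 2, there is a $t\le\varepsilon$ with $\nu_p(t)=b$ and $\nu_p(t-\varepsilon)\le e^4$. Choose $q\in Y$ with $\rho(p,q)\le\varepsilon$. Then $\|g(p)-g(q)\|\le\varepsilon$ and $\|\xi(p)-\xi(q)\|_\infty\le\varepsilon$, so (2) and (3) give
$$\nu_q(t+\varepsilon)\ge b-1,\qquad\nu_q(t-2\varepsilon)\le e^4+1.$$
By (1), we have $E_q(t+\varepsilon)>Bn$ and $E_q(t-3\varepsilon)\le(e^4+1)^2\le e^9$. This contradicts (6) at the threshold $t+\varepsilon\le1$. □

### 2.5 The interpolation constant

It remains to combine the error levels. From here on, $C$ denotes an absolute constant that may change between statements.

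**Theorem 1.** *Let $X$ be a metric space of doubling dimension at most $n$, where $n\ge1$, and let $g:X\to\mathbb R^N$ be 1-Lipschitz. For every $K$ there is a map $h:X\to\Sigma_K$ such that, for all $p,q\in X$,*
$$\|h(p)-h(q)\|\le C\sqrt n\,\rho(p,q)\tag{12}$$
*and*
$$\|h(p)-g(p)\|\le C\sqrt n\,\sigma_K(g(p)).\tag{13}$$

*Proof.* Replacing $n$ by $\max(n,n_0)$ changes only $C$. Suppose first that $X$ is finite. For $j\in\mathbb Z$, let $r^j$ be the map of Corollary 1 at level $2^j$. Let $\chi:\mathbb R\to[0,1]$ be a 4-Lipschitz function that equals 1 on $[1/2,1]$ and vanishes outside $(1/4,2)$. Define
$$\delta(p)=\sigma_K(g(p)),\qquad w(p)=\sum_{j\in\mathbb Z}\chi\big(2^{-j}\delta(p)\big)\,r^j(p).$$
Since $\delta$ is 1-Lipschitz and $\|r^j\|\le L2^j$, each summand is $5L$-Lipschitz. At most three summands are nonzero at any point, so at most six are involved when two points are compared. Thus $w$ is $30L$-Lipschitz. Furthermore,
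$$\|w(p)\|\le L\sum_{j:\,2^j<4\delta(p)}2^j\le8L\,\delta(p).$$
Now set
$$h_i(p)=\operatorname{sgn}(g_i(p))\,\big(|g_i(p)|-w_i(p)\big)_+.$$
This map is $(1+30L)$-Lipschitz and satisfies $\|h(p)-g(p)\|\le\|w(p)\|$. Since $L=O(\sqrt n)$, this proves (12) and (13).

If $\delta(p)=0$, then $h(p)=g(p)\in\Sigma_K$. Otherwise $2^{-j}\delta(p)\in[1/2,1]$ for some $j$. Then $w(p)\ge r^j(p)$ entrywise, and $h(p)\in\Sigma_K$ by Corollary 1.

For general $X$, condition (13) confines each $h(p)$ to a nonempty compact subset of $\Sigma_K$. The conditions (12) are closed in the product of these sets, and we have shown that any finitely many of them can be met. By Tychonoff's theorem they can all be met. □

**Theorem 2.** *Let $A\subset\mathbb R^n$, and let $f:A\to\Sigma_K$ be 1-Lipschitz for either the Euclidean or the geodesic distance. Then $f$ has an extension $\mathbb R^n\to\Sigma_K$ that is $C\sqrt n$-Lipschitz for both. Moreover, for all $n\ge1$ and $1\le K<N$,*
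$$\sqrt{\min(n,K)+1}\ \le\ \Lambda(n,K,N)\ \le\ C\sqrt{\min(n,K)}.$$

*Proof.* In either case $f$ is 1-Lipschitz for the Euclidean distance, so Kirszbraun's theorem extends it to a 1-Lipschitz map $g:\mathbb R^n\to\mathbb R^N$. Apply Theorem 1 to $g$. On $A$ we have $\sigma_K(g)=0$, so $h=f$ there by (13). As noted in Section 2.1, the bound (12) also holds for the geodesic distance. Together with Proposition 1, this gives the upper bound on $\Lambda$. The lower bound is Proposition 2 below. □

When the data set is finite, the number of parameters need not be bounded at all.

**Corollary 2.** *Let $A$ consist of $m\ge2$ points of a Hilbert space $\mathcal H$. Every 1-Lipschitz map $f:A\to\Sigma_K$ has a $C\sqrt{\log m}$-Lipschitz extension $\mathcal H\to\Sigma_K$. In particular, any $m$ signals in $\Sigma_K$ are fixed by some $C\sqrt{\log m}$-Lipschitz map $\mathbb R^N\to\Sigma_K$.*

*Proof.* Johnson and Lindenstrauss (1984) provide a map $P:A\to\mathbb R^n$, with $n=O(\log m)$, such that $\|p-q\|\le\|P(p)-P(q)\|\le2\|p-q\|$. Extend $P$ to $\mathcal H$ by Kirszbraun's theorem, extend $f\circ P^{-1}$ from $P(A)$ to $\mathbb R^n$ by Theorem 2, and compose. □

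## 3. Example

A simplex shows that both factors in Theorem 1 have the right order. The argument is a standard use of Brouwer's theorem that a simplex does not retract onto its boundary.

Let $k=\min(n,K)$ and
$$T=\Big\{z\in[0,\infty)^{k+1}:\sum_iz_i=1\Big\}.$$
This set is isometric to a subset of $\mathbb R^n$. Embed it isometrically in $\mathbb R^N$ by
$$g(z)=(z,0,\dots,0,M,\dots,M),$$
where the last $K-k$ entries equal $M=\sqrt{k+1}$. Then $\sigma_K(g(z))=\min_iz_i$, so $g$ maps the boundary $\partial T$ into $\Sigma_K$.

**Proposition 2.** *Let $h:T\to\Sigma_K$ be continuous and equal to $g$ on $\partial T$. Then the Lipschitz constant of $h$ is at least $\sqrt{k+1}$, and some interior point $z$ satisfies*
$$\|h(z)-g(z)\|\ge\sqrt{k+1}\,\sigma_K(g(z)).$$

*Proof.* The inradius of $T$ is $1/\sqrt{k(k+1)}$, so every $z\in T$ lies within this distance of some $z'\in\partial T$. If one of the last $K-k$ entries of $h$ vanishes at some $z$, then $z$ is interior, and both $\|h(z)-h(z')\|$ and $\|h(z)-g(z)\|$ are at least $M$. Both claims follow.

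Otherwise, the first $N-K+k$ entries of $h$ form a $k$-sparse vector $h^\circ$ at every point. The continuous map
$$\pi(v)=\frac1{\|v\|_1}\Big(|v_1|,\dots,|v_k|,\sum_{i>k}|v_i|\Big)$$
sends nonzero $k$-sparse vectors to $\partial T$. If $h^\circ$ never vanished, then $\pi\circ h^\circ$ would retract $T$ onto $\partial T$. Hence $h^\circ(z)=0$ at some interior point $z$. There,
$$\|h(z)-h(z')\|\ge\|z'\|\ge k^{-1/2}\ge\sqrt{k+1}\,\|z-z'\|$$
and
$$\|h(z)-g(z)\|\ge\|z\|\ge\sqrt{k+1}\,\min_iz_i.\qquad\square$$

The same example shows that Corollary 2 is nearly sharp. Take $K=k$ large and $N=k+1$. Let $A$ be a $k^{-3}$-net of $\partial T$ with $m\le(3k^3)^k$ points. Suppose that $h:T\to\Sigma_k$ fixes $A$ and is $(\sqrt k/2)$-Lipschitz.

On $\partial T$ we have $\|h(z)-z\|_1\le k^{-2}$, so $\pi(h(z))$ lies within $2k^{-2}$ of $z$. This is less than the inradius. The restriction of $\pi\circ h$ to $\partial T$ is therefore homotopic to the inclusion within $T$ minus its center, and it cannot extend to a map $T\to\partial T$. Hence $h$ vanishes somewhere. That point lies at distance less than $2/k$ from a point of $A$, whose norm is at least $k^{-1/2}$. This contradicts the Lipschitz bound. Thus $m$ samples can force a constant of order $\sqrt{\log m/\log\log m}$.

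## 4. Discussion and Extensions

Our results hold unchanged in any orthonormal basis. Theorem 2 also passes to a dictionary with restricted isometry constant $\delta_{2K}<1$. Such a dictionary is bi-Lipschitz on $\Sigma_K$, so the upper bound grows by at most the factor $\sqrt{(1+\delta_{2K})/(1-\delta_{2K})}$.

Davenport and Baraniuk (2009) suggest studying structured sparsity, where $\Sigma_K$ is replaced by an arbitrary union $\mathcal M$ of coordinate subspaces. Lemma 2 does not apply there, since it exchanges one coordinate for another. A cruder construction still works at error level 1. Apply the covering theorem with $\ell=1/n$. For each $U$ containing a point $p_U$ with $\operatorname{dist}(g(p_U),\mathcal M)\le1$, let $D_U$ be the complement of a best admissible support for $g(p_U)$. The vector
$$\min\big(1,\,n\rho(p,X\setminus U)\big)\,\big(|g_i(p)|\,\mathbf 1_{\{i\in D_U\}}\big)_i$$
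has norm $O(1)$, is $O(n)$-Lipschitz in $p$, and vanishes outside $U$. Since only $O(n\log n)$ of these vectors are nonzero at any point, their entrywise maximum satisfies the analogue of Corollary 1 with $L=O(n^{3/2}\sqrt{\log n})$. The gluing argument is unchanged. So for $n\ge2$, Theorem 1 holds for every $\mathcal M$ with this larger factor. We do not know whether $O(\sqrt n)$ suffices for all such models.

Finally, we have determined the order of $\Lambda$ but not its value. Our constant $C$ is very large, and the proof does not supply a practical algorithm. It would be interesting to know whether the simplex is always the worst case, so that $\Lambda(n,K,N)=\sqrt{n+1}$ for all $K\ge n$. The factor $\sqrt{\log\log m}$ between Corollary 2 and its lower bound also remains open.
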